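# The Optimal Bias-Variance Tradeoff for Gradients of Deep Stochastic Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep stochastic binary networks are usually trained with biased gradient estimators, because the unbiased ones are considered too noisy or too slow. We determine the best tradeoff that any estimator can achieve in the worst case. Consider sigmoid belief networks of arbitrary width with $L$ weight matrices of spectral norm at most $\kappa\ge1$, and losses with gradient bounded by one. Put $Q=e^{L\kappa^2/8}$. We give a single-sample estimator that has the complexity of backpropagation, is exactly unbiased, and has squared norm at most $\kappa^{4L}Q^2$ on every sample. We also prove a lower bound with the same leading exponent for all estimators that query the loss and its gradient, biased or not. The minimax mean squared error with $K$ queries is therefore $\min\{Q,Q^2/K\}$, up to factors $e^{O(L\kappa)}$ and $\ln(3K)$. Finally, we show that networks with Gaussian noise, including those with skip connections, have a smooth relaxation with no bias.

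## 1 Introduction

Networks of random binary units serve as latent variable models [16] and as a way to make binary neural networks differentiable [2, 20]. The expected loss of such a stochastic binary network (SBN) is smooth in the parameters. It is a sum over exponentially many states, so its gradient has to be estimated.

Unbiased estimators include REINFORCE [27], its variance-reduced forms [8, 23, 28], local expectations [21, 22] and coupling methods [1]. In deep networks they are either very noisy or need extra passes for every layer or unit. Practice therefore relies on biased single-sample methods: straight-through (ST) [2], Gumbel-Softmax (GS) [9, 13], PSA [20] and their refinements [6, 12, 17, 18, 26].

Shekhovtsov [19] asked whether several of these methods really improve on ST. He showed that GS pays variance of order $1/\tau$ for bias $O(\tau)$, and that relaxed samples distort the expectations of all other units. That analysis treats one method at a time, mostly for one unit. It leaves open which pairs of bias and variance can be attained in a deep network. How bias compounds with depth is also described as open in [25].

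Two unbiased methods have the complexity of backpropagation and are closest to this work. Young [29] averages out each unit given its Markov blanket, following [21], and proves that the variance is at most that of REINFORCE. Chung [3] writes a finite difference as an integral over intermediate states of a unit, and propagates importance-weighted estimates of it backwards. We are not aware of a width-independent variance bound for either method, or of a lower bound in the depth that covers all estimators.

**Contribution.** We solve the minimax problem to leading order in the exponent.

For the upper bound we combine the ideas of [3] and [29] with a sampling density that makes every importance weight bounded. The resulting estimator is unbiased for all parameter values. Its norm is controlled by the spectral norms of the layers, so the guarantee covers dense layers with the usual $1/\sqrt n$ scaling.

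For the lower bound we construct an SBN on which every estimator fails at essentially the same rate, even if it knows all weights and has unlimited computation. As $\kappa\to\infty$, estimating the gradient to constant accuracy takes
$$\exp\big((\tfrac14+o(1))\,L\kappa^2\big)$$
loss queries, uniformly in $L$. In the worst case, then, the cost stays bounded as the width grows, it is exponential in the depth, and accepting bias does not reduce it.

We also show that the bias of GS can be avoided by a different relaxation. An SBN with Gaussian noise has exactly the same output distribution as a certain smooth reparametrized network.

**Outline.** Section 2 defines the model and the class of estimators. Section 3 presents the estimator, Section 4 the optimal tradeoff, and Section 5 the exact relaxation. The proofs for these three sections are in Appendices A, B and C. Section 6 discusses the results and their limits. The work is theoretical and contains no experiments.

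## 2 Background

Let $\sigma(a)=1/(1+e^{-a})$ and $m(a)=\tanh(a/2)$. We write $x\sim\mathrm{Bin}(a)$ if the coordinates $x_i\in\{-1,1\}$ are independent with $\mathbb P(x_i=s)=\sigma(sa_i)$. Then $\mathbb E x_i=m(a_i)$. An SBN of depth $L\ge 1$ is the Markov chain
$$a^0=b^0,\qquad a^l=W^lx^{l-1}+b^l\ \ (1\le l\le L),\qquad x^l\sim\mathrm{Bin}(a^l).\tag{1}$$
The input of the network enters through $b^0$, and the layer widths $n_l$ are arbitrary. The network *has norm at most $\kappa$* if $\|W^l\|\le\kappa$ for all $l$. Norms are Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants.

For a function $f$ of binary variables, the *discrete gradient* $Df$ has coordinates
$$D_if(x)=\tfrac12\big(f(x|_{x_i=1})-f(x|_{x_i=-1})\big).$$
For common network heads it costs as much as the ordinary gradient [20]. For example, the softmax cross-entropy with readout matrix $A$ has $\|Df\|\le\sqrt2\|A\|_F$, and $Df$ is computed in time proportional to the size of $A$.

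The task is to estimate the gradient of $\mathbb E f(x^L)$ in the parameters. For the gradient in $b^l$, the ST estimator is
$$\hat g^L_{\rm ST}=m'(a^L)\odot\nabla f(x^L),\qquad \hat g^l_{\rm ST}=m'(a^l)\odot (W^{l+1})^{\mathsf T}\hat g^{l+1}_{\rm ST}.\tag{2}$$
It is biased, and $\|\hat g^l_{\rm ST}\|\le\frac12(\kappa/2)^{L-l}\|\nabla f(x^L)\|$ at any width.

To compare all estimators at once, we fix what they may know. A loss is *admissible* if it is a $C^1$ function on $\mathbb R^{n_L}$ with $\|\nabla f\|\le1$ everywhere and $\|Df\|\le1$ at binary points.

An *estimator* is a randomized algorithm that knows the network and learns about $f$ through adaptive queries. A query at $x\in\mathbb R^{n_L}$ returns $f(x)$ and $\nabla f(x)$, and also $Df(x)$ if $x$ is binary. The estimator has *budget $K$* if it makes at most $K$ queries in expectation for each admissible loss. Computation is not restricted. ST, GS, ST-GS, PSA and REINFORCE all have budget one.

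We measure accuracy on $g=\nabla_{b^0}\mathbb Ef(x^L)$, the gradient that passes through all layers:
$$\mathsf{Bias}^2=\sup_f\|\mathbb E\hat g-g\|^2,\qquad \mathsf{Var}=\sup_f\mathbb E\|\hat g-\mathbb E\hat g\|^2.\tag{3}$$
Both suprema run over admissible losses.

## 3 Secant Straight-Through

ST uses the slope of $m$ at the prior logit $a$ of a unit. Once the next layer has been sampled, the unit also has a posterior logit $a+u$, where $u$ is the evidence supplied by its children. Our estimator uses the secant between the two:
$$S(a,u)=\frac{m(a+u)-m(a)}{u}=\int_0^1m'(a+su)\,ds,\qquad S(a,0)=m'(a).\tag{4}$$

The forward pass draws one sample from (1). The backward pass starts from $u^L=0$ and $e^L=Df(x^L)$. For $l=L-1,\dots,0$ and each unit $i$ of layer $l$, let
$$a_{ji}(t)=a^{l+1}_j+(t-x^l_i)W^{l+1}_{ji},\qquad h_i(t)=\sum_j\log\sigma\big(x^{l+1}_ja_{ji}(t)\big).$$
These are the pre-activations and the log-likelihood of the next layer if unit $i$ had output $t\in[-1,1]$. Then compute
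$$
\begin{aligned}
u^l_i&=h_i(1)-h_i(-1),\\
t_i&\sim\text{the density on }[-1,1]\text{ proportional to }e^{u_i^lt/2},\\
R_i&=\exp\big(h_i(t_i)-\tfrac{1+t_i}2h_i(1)-\tfrac{1-t_i}2h_i(-1)\big),\\
e^l_i&=R_i\sum_jW^{l+1}_{ji}\,S\big(a_{ji}(t_i),u^{l+1}_j\big)\,e^{l+1}_j .
\end{aligned}\tag{5}
$$
Each $t_i$ uses fresh randomness. The *secant ST estimator* is
$$\hat g^l_i=S(a^l_i,u^l_i)\,e^l_i,\qquad 0\le l\le L.\tag{6}$$
Besides one evaluation of $Df$, it takes $O(1)$ elementary function evaluations per unit and per nonzero weight.

**Theorem 1.** *For every network (1) and every loss,*
$$\mathbb E\hat g^l=\nabla_{b^l}\mathbb Ef\quad(l\ge0),\qquad\mathbb E\big[\hat g^l(x^{l-1})^{\mathsf T}\big]=\nabla_{W^l}\mathbb Ef\quad(l\ge1).$$
*If the network has norm at most $\kappa$ and all columns of its weight matrices have norm at most $\kappa_0\le\kappa$, then on every sample*
$$\|\hat g^l\|\le\tfrac12\Big[\big(\tfrac12\kappa+\tfrac25\kappa^2\big)e^{\kappa_0^2/8}\Big]^{L-l}\|Df(x^L)\|.\tag{7}$$

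The proof is in Appendix A. Like the bound for ST, (7) holds at any width and for any offsets $b^l$, including nearly deterministic units. The importance weights satisfy $1\le R_i\le e^{\kappa_0^2/8}$. For columns of unit norm they lie between $1$ and $1.14$.

**Binary weights.** The implementation of BayesBiNN [14] in effect uses deterministic ST [19]. For SBNs, Theorem 1 provides an unbiased replacement. Let $W^l_{ji}=\alpha w^l_{ji}$ with $\alpha>0$ and independent $w^l_{ji}\sim\mathrm{Bin}(\lambda^l_{ji})$. Sample the weights and run (5)–(6). Let $a_j^\pm$ be the value of $a^l_j$ when $w^l_{ji}$ is set to $\pm1$.

**Corollary 1.** *The quantity*
$$m'(\lambda^l_{ji})\,\frac{m(a_j^+)-m(a_j^-)}{2m'(a^l_j)}\;\hat g^l_j$$
*is an unbiased estimator of $\partial\,\mathbb Ef/\partial\lambda^l_{ji}$. The factor multiplying $\hat g_j^l$ is at most $\frac12\alpha e^{2\alpha}$ in absolute value.*

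## 4 The Optimal Tradeoff

The bound (7) has a factor $e^{\kappa^2/8}$ per layer that the bound for ST lacks. One might hope to remove it by a better estimator or by tolerating some bias. Our main result shows that neither is possible, and that the constant $1/8$ is exact.

**Theorem 2.** *Let $L,K\ge1$ be integers, let $\kappa\ge1$, and put $Q=e^{L\kappa^2/8}$.*

*(i) On every network of depth $L$ and norm at most $\kappa$, the average of $K$ independent secant ST estimates has*
$$\mathsf{Bias}^2=0,\qquad\mathsf{Var}\le\kappa^{4L}\,Q^2/K.$$

*(ii) On every such network, the estimator $\hat g=0$ has*
$$\mathsf{Bias}^2\le e^{6L\kappa}\,Q,\qquad\mathsf{Var}=0.$$

*(iii) There is a network of depth $L$ and norm at most $\kappa$ on which every estimator with budget $K$ satisfies*
$$\mathsf{Bias}^2\ge\frac{1}{(C\kappa^8)^L}\min\Big\{Q,\frac{Q^2}{K\ln(3K)}\Big\}\qquad\text{or}\qquad\mathsf{Var}\ge\frac1{(C\kappa^8)^L}\,\frac{Q^2}{K\ln(3K)}.$$

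The proof is in Appendix B. Define
$$\mathsf{MSE}^*=\sup_{\text{networks}}\ \inf_{\text{estimators}}\ \sup_f\ \mathbb E\|\hat g-g\|^2,$$
over networks of depth $L$ and norm at most $\kappa$, estimators with budget $K$, and admissible losses. The worst-case mean squared error lies between $\max\{\mathsf{Bias}^2,\mathsf{Var}\}$ and $\mathsf{Bias}^2+\mathsf{Var}$, which gives the following.

**Corollary 2.** *Under the assumptions of Theorem 2,*
$$\frac{\min\{Q,Q^2/K\}}{(C\kappa^8)^L\ln(3K)}\ \le\ \mathsf{MSE}^*\ \le\ e^{6L\kappa}\min\{Q,Q^2/K\}.$$

As $\kappa\to\infty$, both $(C\kappa^8)^L$ and $e^{6L\kappa}$ are $Q^{o(1)}$, uniformly in $L$. For single-sample estimators the optimal tradeoff is therefore a step function on the logarithmic scale. For any fixed $\varepsilon>0$:

| Allowed squared bias | Least achievable worst-case variance | Attained by |
|---|---|---|
| from $0$ to $Q^{1-\varepsilon}$ | $Q^{2+o(1)}$ | secant ST |
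| at least $Q^{1+\varepsilon}$ | $0$ | $\hat g=0$ |

Bias begins to help only when it is about as large as the largest possible gradient. ST has variance $Q^{o(1)}$, so its worst-case squared bias is at least $Q^{1-o(1)}$. GS at temperature $\tau$ has norm at most $\kappa^L(2\tau)^{-L-1}$. It can reach the first row of the table only if $\tau$ is exponentially small in $\kappa^2$.

**The hard network.** The lower bound uses broadcasting on a tree and decoding by recursive majority [4, 15]. Each unit has $k\approx\kappa^4$ children, connected with weight $\kappa/\sqrt k$. The majority of the children recovers the parent, and the vote is close with probability at most $2e^{-\kappa^2/8}$.

Recursive majority of the leaves thus depends strongly on the root. Yet a single leaf matters only if $L$ successive votes are close. We combine many trees with hidden signs. The true gradient contains all of the signs, while one query exposes only a fraction of roughly $1/Q$ of them.

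## 5 A Relaxation without Bias

A relaxed sample usually changes the distribution of everything downstream [19]. With Gaussian noise this can be avoided. Part of the noise in later pre-activations can be moved back onto the binary units, where it makes them continuous.

We allow any feed-forward architecture. Let there be $n$ binary units in topological order, followed by $n'$ real outputs. Let $W\in\mathbb R^{(n+n')\times n}$ satisfy $W_{ji}=0$ for $i\ge j$, and define
$$v=b+Wx+z,\quad z\sim\mathcal N(0,I),\qquad x_j=\operatorname{sign}v_j\ \ (j\le n),\qquad h=(v_j)_{j>n}.\tag{8}$$
The loss is now a function of the noisy output $h$.

Fix $\kappa>\|W\|$ and put $\tau=1/(\sqrt2\kappa)$. Let $\Phi$ be the standard normal cdf and $p(a)=\Phi(\sqrt2a)$. Let $q(a,\cdot)$ be the quantile function of the mixture
$$p(a)\,\mathcal N(1,\tau^2)+(1-p(a))\,\mathcal N(-1,\tau^2).\tag{9}$$
Draw independently $\omega_j\sim\mathcal U(0,1)$, $z'\sim\mathcal N(0,\frac12I)$ and $\epsilon\sim\mathcal N(0,I)$. Set $\zeta=(\frac12I-\tau^2WW^{\mathsf T})^{1/2}\epsilon$. The *relaxed network* is
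$$\tilde x_j=q\big((b+W\tilde x+\zeta)_j,\ \omega_j\big)\ \ (j\le n),\qquad\tilde h=(b+W\tilde x+\zeta+z')_{j>n}.\tag{10}$$

**Theorem 3.** *The outputs $\tilde h$ and $h$ have the same distribution, and $0<\partial_aq\le\gamma:=Ce^{\kappa^2}$. For every $C^1$ loss with bounded gradient, differentiating $f(\tilde h)$ gives an unbiased estimator of the gradient of $\mathbb Ef(h)$ in $(b,W)$.*

*Suppose further that the binary units form $L$ consecutive layers with no weights inside a layer, and that each block of $W$ joining two of these layers has norm at most $\kappa/L$. Then the estimate of the gradient in $(b_j)_{j\le n}$ has norm at most $\gamma\kappa e^{\gamma\kappa}\|\nabla f(\tilde h)\|$, at every width and depth.*

The proof is in Appendix C. Differentiating the quantiles of a mixture is known [5, 7, 10]. So are overlapping smoothings of binary variables and Gaussian auxiliary variables that decouple them [24]. The new point is that the covariance of $\zeta$ exactly compensates for the smoothing, so the objective is unchanged. The price is a matrix square root, and we do not claim the complexity of backpropagation here.

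## 6 Conclusion

We have characterized what gradient estimators for deep SBNs can achieve in the worst case.

- One sample and one backward sweep give an unbiased gradient whose norm is bounded independently of the width.
- The resulting variance $\exp((\frac14+o(1))L\kappa^2)$ is optimal. This remains true among biased estimators, unless the bias is essentially that of returning zero.
- With Gaussian noise, a smooth relaxation can be exact at a fixed positive temperature.

The bounds match in the leading exponent for large $\kappa$. For moderate $\kappa$ the remaining factors dominate, and the exact growth rate per layer is open. The lower bound uses very wide networks and treats the loss as an oracle. It does not contradict the good accuracy of ST observed on typical networks [20]. It does show that a guarantee explaining this accuracy must use more than bounds on the weights and on the gradient of the loss.

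# Appendix

## A Secant Straight-Through

Define
$$V_l(x)=\mathbb E[f(x^L)\mid x^l=x],\qquad U_l(a)=\mathbb E_{x\sim\mathrm{Bin}(a)}V_l(x).$$
Then $V_L=f$ and $V_l(x)=U_{l+1}(W^{l+1}x+b^{l+1})$. On binary points, $V_l$ is affine in $x_i$ with slope $D_iV_l$. Hence
$$\partial_iU_l(a)=m'(a_i)\,\mathbb E_{x\sim\mathrm{Bin}(a)}D_iV_l(x).\tag{11}$$
We use the elementary facts
$$m'(a)=2\sigma(a)\sigma(-a)\le\tfrac12,\qquad m''=-m\,m',\qquad|m''|\le\tfrac1{3\sqrt3}<\tfrac15.\tag{12}$$
Let $W\circ W$ be the matrix with entries $W_{ji}^2$. Its row sums and column sums are at most $\|W\|^2$, so Schur's test gives
$$\|W\circ W\|\le\|W\|^2.\tag{13}$$

Fix $l<L$, a unit $i$ of layer $l$ with logit $a_i$, and the states $x_{-i}$ of the other units of that layer. The vector $a(t)=(a_{ji}(t))_j$ does not depend on $x_i$. Let $p_t$ be the mass function of $\mathrm{Bin}(a(t))$. Given $x_{-i}$, the next layer $y=x^{l+1}$ has mass function
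$$\bar p=\sigma(a_i)\,p_1+\sigma(-a_i)\,p_{-1}.$$
In (5) we have $h_i(t)=\log p_t(y)$. Write $u$ for $u_i^l$, $\pi(t\mid y)$ for the density of $t_i$, and $R(t)$ for the value of $R_i$ at $t_i=t$. None of these depends on $x_i$.

**Lemma A.1.** *Let column $i$ of $W=W^{l+1}$ have norm at most $\kappa_0$. For all $y$ and all $t\in[-1,1]$:*

*(a)* $1\le R(t)\le e^{\kappa_0^2/8}$;

*(b)* $\bar p(y)\,\pi(t\mid y)\,S(a_i,u)\,R(t)=\frac12m'(a_i)\,p_t(y)$;

*(c)* $m'(a_i)\,p_t(y)\le2e^{\kappa_0^2/8}\,\bar p(y)$.

*Proof.* (a) We have $h_i''(t)=-\sum_jW_{ji}^2\,\sigma'(a_{ji}(t))\in[-\kappa_0^2/4,0]$. So $h_i$ exceeds its chord over $[-1,1]$ by an amount between $0$ and $\kappa_0^2(1-t^2)/8$.

(b) Put $\rho=\sqrt{p_1(y)p_{-1}(y)}$. The definitions give
$$p_t(y)=\rho\,e^{ut/2}R(t),\qquad\bar p(y)=\rho\big(\sigma(a_i)e^{u/2}+\sigma(-a_i)e^{-u/2}\big).$$
For any $a$ and $u$,
$$\sigma(a)e^{u/2}+\sigma(-a)e^{-u/2}=\frac{\cosh\frac{a+u}2}{\cosh\frac a2},\qquad m(a+u)-m(a)=\frac{\sinh\frac u2}{\cosh\frac{a+u}2\cosh\frac a2}.$$
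Multiplying these and dividing by $u$ yields
$$S(a,u)\big(\sigma(a)e^{u/2}+\sigma(-a)e^{-u/2}\big)=\tfrac12m'(a)\int_{-1}^1e^{us/2}\,ds,\tag{14}$$
which also holds at $u=0$. The integral is the normalizing constant of $\pi$, and (b) follows.

(c) By (a), $p_t(y)\le e^{\kappa_0^2/8}\max\{p_1(y),p_{-1}(y)\}$. Also, $\sigma(a_i)\sigma(-a_i)\max\{p_1(y),p_{-1}(y)\}\le\bar p(y)$. Now use (12). ∎

**Proof of Theorem 1.** *Unbiasedness.* The pair $(u^l,e^l)$ is computed from $x^l,\dots,x^L$ and auxiliary randomness. It does not use $a^l$. We prove the following claim by downward induction on $l$.

For **every** vector $a$, if $x^l\sim\mathrm{Bin}(a)$ and the later layers follow (1), then
$$\mathbb E\big[S(a_i,u^l_i)\,e^l_i\big]=\partial_iU_l(a)\quad\text{for all }i.\tag{15}$$

For $l=L$ this is (11). Let $l<L$ and condition on $x_{-i}$. The variable $S(a_i,u_i^l)e_i^l$ does not involve $x_i$. Given $y$, the pair $(u^{l+1},e^{l+1})$ is independent of $x^l$ and $t_i$. By Lemma A.1(b),
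$$\mathbb E\big[S(a_i,u_i^l)e_i^l\mid x_{-i}\big]=\frac{m'(a_i)}2\int_{-1}^1\sum_jW_{ji}\sum_yp_t(y)\,\mathbb E\big[S(a_{ji}(t),u_j^{l+1})\,e_j^{l+1}\mid y\big]\,dt.$$
By the induction hypothesis at the vector $a(t)$, the sum over $y$ equals $\partial_jU_{l+1}(a(t))$. The integrand is therefore $\frac d{dt}U_{l+1}(a(t))$, and the right side equals
$$\tfrac12m'(a_i)\big(U_{l+1}(a(1))-U_{l+1}(a(-1))\big)=m'(a_i)\,D_iV_l(x).$$
Averaging over $x_{-i}$ and using (11) proves (15).

In the actual network, (15) gives $\mathbb E\hat g^0=\nabla U_0(b^0)$ and $\mathbb E[\hat g^l\mid x^{l-1}]=\nabla U_l(a^l)$ for $l\ge1$. We have $\mathbb Ef=U_0(b^0)=\mathbb E\,U_l(W^lx^{l-1}+b^l)$. Neither $U_l$ nor the law of $x^{l-1}$ depends on $(W^l,b^l)$, so both identities follow.

*The norm bound.* By (4) and (12), $0<S\le\frac12$ and $|\partial_aS|\le\frac15$. Also, $|a_{ji}(t_i)-a_j^{l+1}|\le2|W_{ji}|$. Together with Lemma A.1(a), this gives
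$$|e^l_i|\le e^{\kappa_0^2/8}\Big(\big|(W^{\mathsf T}\hat g^{l+1})_i\big|+\tfrac25\sum_jW_{ji}^2\,|e_j^{l+1}|\Big).$$
Since $\|\hat g^{l+1}\|\le\frac12\|e^{l+1}\|$, inequality (13) implies
$$\|e^l\|\le e^{\kappa_0^2/8}\big(\tfrac12\kappa+\tfrac25\kappa^2\big)\|e^{l+1}\|.$$
Iterating proves (7). ∎

**Proof of Corollary 1.** Condition on $x^{l-1}$ and on all weights except $w^l_{ji}$. The number $\Delta=\mathbb E_{x\sim\mathrm{Bin}(a^l)}D_jV_l(x)$ does not depend on $a^l_j$, and hence not on $w^l_{ji}$.

Switching this weight from $-1$ to $1$ changes the conditional expected loss by $(m(a_j^+)-m(a_j^-))\Delta$. The conditional derivative in $\lambda^l_{ji}$ is $\frac12m'(\lambda^l_{ji})$ times this change. For either value of the weight, (15) and (11) show that $\hat g^l_j$ has mean $m'(a_j^l)\Delta$. This proves unbiasedness.

For the bound, note that $|a_j^+-a_j^-|=2\alpha$, that $a^l_j\in\{a_j^+,a_j^-\}$, and that $|(\log m')'|\le1$. ∎

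## B The Optimal Tradeoff

Part (i) of Theorem 2 follows from Theorem 1, because $\frac12\kappa+\frac25\kappa^2\le\kappa^2$ for $\kappa\ge1$.

### B.1 The size of the true gradient

**Proof of Theorem 2(ii).** Put
$$\mathcal E_l=\sup_a\sum_im'(a_i)\,\mathbb E_{x\sim\mathrm{Bin}(a)}\big(D_iV_l(x)\big)^2.$$
Then $\mathcal E_L\le\frac12$, and $\|g\|^2\le\frac12\mathcal E_0$ by (11). For $l<L$, in the notation of Appendix A,
$$D_iV_l(x)=\frac12\int_{-1}^1\sum_yp_t(y)\,Y_i(t,y)\,dt,\qquad Y_i(t,y)=\sum_jW_{ji}\,m'(a_{ji}(t))\,D_jV_{l+1}(y).$$
Jensen's inequality and Lemma A.1(c) give
$$\sum_im'(a_i)\,\mathbb E(D_iV_l)^2\le2e^{\kappa^2/8}\cdot\frac12\int_{-1}^1\mathbb E\|Y(t,x^{l+1})\|^2\,dt,\tag{16}$$
where $x^l\sim\mathrm{Bin}(a)$ and $x^{l+1}$ follows (1).

Write $d_j=m'(a_j^{l+1})$. The points $a_j^{l+1}$ and $a_{ji}(t)$ are at distance at most $2|W_{ji}|\le2\kappa$. On the interval between them, (12) gives
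$$|m''|\le m'\le\min\{\tfrac12,\ e^{2\kappa}d_j\}\le e^\kappa\sqrt{d_j/2}.$$
Hence $|m'(a_{ji}(t))-d_j|\le\sqrt2\,e^\kappa|W_{ji}|\sqrt{d_j}$. Let $v_j=\sqrt{d_j}\,D_jV_{l+1}(x^{l+1})$. By (13),
$$\|Y\|\le\big(\kappa/\sqrt2+\sqrt2\,\kappa^2e^\kappa\big)\|v\|.$$
Since $\mathbb E[\|v\|^2\mid x^l]\le\mathcal E_{l+1}$, inequality (16) yields
$$\mathcal E_l\le e^{\kappa^2/8}(\kappa+2\kappa^2e^\kappa)^2\,\mathcal E_{l+1}\le e^{\kappa^2/8+6\kappa}\,\mathcal E_{l+1}.$$
The last step uses $\kappa\ge1$ and $3\kappa^2\le e^{2\kappa}$. Iterating gives $\|g\|^2\le e^{6L\kappa}Q$. ∎

### B.2 One tree

Let $k$ be odd. Consider the SBN on the complete $k$-ary tree of depth $L$, with all $b^l=0$ and weight $\kappa/\sqrt k$ on every edge. The columns of each weight matrix have disjoint supports and norm $\kappa$. So this network, and any disjoint union of copies of it, has norm $\kappa$.

Let $\chi(s)=3s-4s^3$ for $|s|\le\frac12$ and $\chi(s)=\operatorname{sign}s$ otherwise. This function is $C^1$, with $|\chi|\le1$ and $|\chi'|\le3$. Given real values $x$ on the leaves, put $y_w=x_w$ at each leaf $w$. At each internal node $v$ put
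$$s_v=\sum_{v'\text{ child of }v}y_{v'},\qquad y_v=\chi(s_v).$$
Let $F(x)=y_{\rm root}$. At binary points every $s_v$ is an odd integer, and $F$ is the recursive majority. Call a leaf *live* if $|s_v|\le1$ at all $L$ of its ancestors. Then:

- **(F1)** $|\partial_wF|\le3^L$, and $\partial_wF=0$ unless $w$ is live. This follows from the chain rule.
- **(F2)** At a binary point, $D_wF=0$ unless $w$ is live. Indeed, a flip changes each sum on its path by at most $2$, and it must change the sign of each to affect $F$.
- **(F3)** If $|F(x)|<1$, some leaf is live. Indeed, $|y_v|<1$ at an internal node implies $|s_v|<\frac12$. If its children are internal, they cannot all have values $\pm1$, because $k$ is odd. So we can descend to a leaf through such nodes.

Under the law of the network, $F$ is a uniform sign by symmetry. Let $\beta=\mathbb E[F\,x_{\rm root}]$.

**Lemma B.1.** *For every $\kappa\ge1$ there are an odd $k$ and a number $I\in(0,1]$ such that*
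$$\beta\ge3^{-L},\qquad\mathbb E\,\#\{\text{live leaves}\}\le I\le(C\kappa^4)^L/Q.$$

*Proof.* For $\kappa<10$ take $k=1$ and $I=1$. Then $\beta=\tanh(\kappa/2)^L\ge3^{-L}$ and $Q\le e^{12.5L}$, which suffices.

For $\kappa\ge10$ take an odd $k\in[\kappa^4,\kappa^4+2)$. The correlation across an edge is $\theta=\tanh(\kappa/(2\sqrt k))$. Since $z(1-z^2/3)\le\tanh z\le z$ for $z\ge0$,
$$\sqrt k\,\theta\ge\tfrac\kappa2(1-\kappa^{-2}),\qquad\theta\le\tfrac1{20}.$$

Let $\beta_h=\mathbb E[y_vx_v]$ for a node $v$ at height $h$, where $x_v$ is its sampled state. We show by induction that $\beta_h\ge1-\kappa^{-2}$, starting from $\beta_0=1$. Given $x_v$, the variables $y_{v'}x_v$ over its children are independent signs with mean $\mu=\theta\beta_{h-1}$. By the induction hypothesis,
$$\frac{k\mu^2}2\ge\frac{\kappa^2}8(1-\kappa^{-2})^4\ge\frac{\kappa^2}8-\frac12.\tag{17}$$
Hoeffding's inequality gives $\beta_h\ge1-2e^{1/2-\kappa^2/8}\ge1-\kappa^{-2}$. In particular, $\beta\ge\frac12$.

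Now fix a leaf and condition on the states along its path to the root. For each ancestor $v$, let $s_v'$ be the part of $s_v$ that comes from the $k-1$ children off the path. These $L$ sums are conditionally independent. If the leaf is live, then $x_vs_v'\le2$ for each of them. Markov's inequality for $e^{-\mu x_vs_v'}$, Hoeffding's lemma and (17) give
$$\mathbb P(x_vs_v'\le2\mid\text{path})\le e^{2\mu-(k-1)\mu^2/2}\le2e^{-\kappa^2/8}.$$
Summing over the $k^L$ leaves, we may take $I=(3\kappa^4e^{-\kappa^2/8})^L$. This is at most $1$ for $\kappa\ge10$. ∎

### B.3 One block

A *block* consists of $r\ge1$ independent trees, with decoders $F_1,\dots,F_r$. On its leaves define
$$G=\prod_{j=1}^r\frac{1+F_j}2,\qquad\delta=r\,2^{1-r}I.$$
By independence, $\mathbb EG=2^{-r}$, and $\mathbb E[G\,x_v]=2^{-r}\beta$ for each root $v$ of the block.

**Lemma B.2.** *There is a bounded $C^1$ function $\nu\ge0$ of the leaf values, with bounded gradient, such that:*

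*(a)* $\mathbb E\nu\le\delta$;

*(b)* $\|\nabla G\|^2\le9^L\nu/4$ *everywhere, and* $\|DG\|^2\le\nu/4$ *at binary points;*

*(c) if $\nu(x)<1$, then $G(x)\in\{0,1\}$ and $\nabla G(x)=0$, and also $DG(x)=0$ when $x$ is binary.*

*Proof.* Fix two $C^1$ functions $\phi,\psi:\mathbb R\to[0,1]$. Let $\phi$ equal $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\psi$ equal $0$ on $(-\infty,-1]$ and $1$ on $[-\frac12,\infty)$. Put
$$\nu=\sum_{j=1}^r\Big(\sum_{w\text{ leaf of tree }j}\ \prod_{v\text{ ancestor of }w}\phi(s_v)\Big)\prod_{j'\ne j}\psi\big(s_{\text{root of tree }j'}\big).$$
This function and its gradient are bounded. At binary points, the bracket counts the live leaves of tree $j$, and each factor $\psi$ is the indicator of $F_{j'}=1$. Independence and Lemma B.1 give (a).

Call a leaf of tree $j$ *active* if it is live and $F_{j'}>-1$ for all $j'\ne j$. At any real point, each active leaf contributes $1$ to $\nu$. By (F1) and (F2), $\partial_wG$ and $D_wG$ vanish unless $w$ is active. Their absolute values are at most $3^L/2$ and $1/2$ respectively. This proves (b).

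If $0<G<1$, then all $F_j>-1$ and some $F_j<1$. By (F3), there is then an active leaf. When $\nu<1$ no leaf is active, so (c) follows. ∎

### B.4 The lower bound

**Proof of Theorem 2(iii).** Let $r$ be the least positive integer with
$$K\delta=Kr2^{1-r}I\le\tfrac1{144}.\tag{18}$$
Since $I\le1$, we have $r\le C\ln(3K)$. If $r>1$, then (18) fails for $r-1$. In either case,
$$2^{-r}\ge\min\Big\{\frac12,\ \frac1{576\,KrI}\Big\}.\tag{19}$$

The network consists of $n$ independent blocks, where $n$ is sufficiently large in terms of $\kappa$, $L$ and $r$. Asymptotic notation below refers to $n\to\infty$ with these three fixed.

Let $x^{(i)}$ be the leaf values of block $i$. For $c\in\{-1,1\}^n$ define
$$Y_c(x)=\sum_ic_i\big(G(x^{(i)})-2^{-r}\big),\qquad N(x)=\sum_i\nu(x^{(i)}),\qquad Z=2\cdot3^L\sqrt{\delta n},$$
$$f_c(x)=\frac1Z\;\phi\Big(\frac{N(x)}{2\delta n}\Big)\;n^{3/4}\tanh\Big(\frac{Y_c(x)}{n^{3/4}}\Big).$$
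Call $x$ *masked* if $N(x)>5\delta n$. Take $n$ so large that $\sup\nu\le\delta n$. Then $f_c$ vanishes in a neighborhood of any masked point. It also vanishes at every point that differs from a masked point in one coordinate.

*Step 1: the losses are admissible.* At masked points both gradients vanish. At other points, Lemma B.2(b) gives $\|\nabla Y_c\|\le\frac{\sqrt5}2\,3^L\sqrt{\delta n}$. Also, $\|\nabla N\|=O(\sqrt n)$ everywhere. Therefore
$$Z\|\nabla f_c\|\le\|\nabla Y_c\|+n^{3/4}\,\frac{\sup|\phi'|}{2\delta n}\,\|\nabla N\|\le\tfrac{\sqrt5}2\,3^L\sqrt{\delta n}+O(n^{1/4})\le Z$$
for large $n$.

The same computation bounds $Z\|Df_c\|$ at binary points. It uses $\|DN\|=O(\sqrt n)$ and the discrete rules
$$|D_w(uv)|\le\sup|u|\,|D_wv|+\sup|v|\,|D_wu|,\qquad|D_w(h\circ u)|\le\mathrm{Lip}(h)\,|D_wu|.$$

*Step 2: the gradient encodes $c$.* At $b^0=0$ the score of the first layer is $x^0/2$. So the true gradient is $g_c=\frac12\mathbb E[f_c\,x^0]$. Compare it with
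$$g_c^*=\frac1{2Z}\,\mathbb E[Y_c\,x^0].$$
The entry of $g_c^*$ at each root of block $i$ is $c_i2^{-r-1}\beta/Z$. Thus $g_c^*$ is linear in $c$, and its squared norm is
$$\Gamma^2:=\frac{nr\,4^{-r-1}\beta^2}{Z^2}=\frac{2^{-r}\beta^2}{32\cdot9^L\,I}.\tag{20}$$
This does not depend on $n$ or $c$.

Under the law of the network, $Y_c$ is a sum of $n$ independent centered variables bounded by $1$. Hence $\mathbb EY_c^4\le3n^2$. Using $|\tanh s-s|\le s^2$ and the Cauchy-Schwarz inequality,
$$\|Zf_c-Y_c\|_{L^2}\le n^{-3/4}(3n^2)^{1/2}+(3n^2)^{1/4}\,\mathbb P(N>2\delta n)^{1/4}=o(\sqrt n).$$
The last step follows from Lemma B.2(a) and the law of large numbers.

The coordinates of $x^0$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|g_c-g_c^*\|=o(1)$, uniformly in $c$. For large $n$,
$$\|g_c-g_c^*\|\le\Gamma/4\quad\text{for all }c.\tag{21}$$

*Step 3: a query carries little information.* At a masked point the answer is zero for all $c$. At any other point $x$, the set $A=\{i:\nu(x^{(i)})\ge1\}$ has at most $5\delta n$ elements. By Lemma B.2(c), the answer is determined by
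$$(c_i)_{i\in A},\qquad\sum_{i\notin A}c_iG(x^{(i)}),\qquad\sum_ic_i.$$
Both sums are integers in $[-n,n]$. So each query has at most $M=2^{\lfloor5\delta n\rfloor}(2n+1)^2$ possible answers. For large $n$, $\ln M\le4\delta n$.

This completes the choice of $n$, which does not depend on the estimator.

Take any estimator with budget $K$, and draw $c$ uniformly. Let $\xi$ be the internal randomness of the estimator and $T$ its sequence of answers. For fixed $\xi$, the possible values of $T$ are leaves of a tree with branching at most $M$. The entropy of a random leaf is at most its expected depth times $\ln M$, by the source coding inequality for prefix codes [11]. Hence $H(T\mid\xi)\le4K\delta n$.

Let $\bar c=\mathbb E[c\mid\xi,T]$. A sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. By subadditivity of entropy,
$$\tfrac12\mathbb E\|\bar c\|^2\le\sum_i\big(\ln2-H(c_i\mid\xi,T)\big)\le H(c)-H(c\mid\xi,T)\le H(T\mid\xi).$$
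Since $g_c^*$ is linear in $c$, its conditional mean $\bar g=\mathbb E[g_c^*\mid\xi,T]$ satisfies
$$\mathbb E\|\bar g\|^2=\frac{\Gamma^2}n\,\mathbb E\|\bar c\|^2\le8K\delta\,\Gamma^2.\tag{22}$$

*Step 4: the dichotomy.* Suppose that $\mathsf{Bias}^2\le\Gamma^2/16$ and $\mathsf{Var}<\infty$. By (21), the vector $\mathbb E[\hat g\mid c]$ lies within $\Gamma/2$ of $g_c^*$. Its inner product with $g_c^*$ is thus at least $\Gamma^2/2$, and its norm is at most $3\Gamma/2$.

The output $\hat g$ is a function of $(\xi,T)$. So (22) gives
$$\frac{\Gamma^2}2\le\mathbb E\langle\hat g,g_c^*\rangle=\mathbb E\langle\hat g,\bar g\rangle\le\Big(\mathsf{Var}+\frac94\Gamma^2\Big)^{1/2}(8K\delta)^{1/2}\,\Gamma.$$
Rearranging and using (18) and (20),
$$\mathsf{Var}\ge\frac{\Gamma^2}{32K\delta}-\frac94\Gamma^2\ge\frac{\Gamma^2}{64K\delta}=\frac{\beta^2}{2^{12}\,9^L\,I^2\,Kr}.$$

If instead $\mathsf{Bias}^2>\Gamma^2/16$, then (19) and (20) give
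$$\mathsf{Bias}^2\ge\frac{\beta^2}{C\,9^L}\min\Big\{\frac1I,\ \frac1{I^2Kr}\Big\}.$$
Substituting $\beta\ge3^{-L}$, $1/I\ge Q/(C\kappa^4)^L$ and $r\le C\ln(3K)$ in both cases proves (iii). ∎

## C A Relaxation without Bias

**Proof of Theorem 3.** *Equality in distribution.* The matrix $\frac12I-\tau^2WW^{\mathsf T}$ is positive definite because $\|W\|<\kappa$. Draw $\xi\sim\mathcal N(0,\tau^2I_n)$ independently of $\zeta$ and $z'$. Then
$$z=W\xi+\zeta+z'$$
is standard normal, so we may use it as the noise in (8). With $\hat x=x+\xi$, we get
$$v=b+W\hat x+\zeta+z'.$$

Condition on $\zeta$ and on $(\xi_i,z_i')_{i<j}$. This fixes $\hat x_1,\dots,\hat x_{j-1}$, and hence $a_j=(b+W\hat x+\zeta)_j$. The variable $\hat x_j=\operatorname{sign}(a_j+z_j')+\xi_j$ then has the law (9) with $a=a_j$. This is also the conditional law of $\tilde x_j$ in (10). By induction on $j$, the pairs $(\zeta,\hat x)$ and $(\zeta,\tilde x)$ have the same law. Each pair is independent of $(z'_j)_{j>n}$, so $h$ and $\tilde h$ have the same law.

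*The slope.* Let $\varphi$ be the density of $\mathcal N(0,\tau^2)$ and let $y=q(a,\omega)$. The mixture has a smooth positive density, so $q$ is smooth. Implicit differentiation gives
$$\partial_aq=p'(a)\,\frac{\int_{-1}^1\varphi(y-t)\,dt}{p(a)\varphi(y-1)+(1-p(a))\varphi(y+1)}>0.$$
As a function of $t$, $\varphi(y-t)$ is proportional to $e^{ut/2-\kappa^2t^2}$, where $u=2y/\tau^2$. Let $\eta(a)=\operatorname{logit}p(a)$, so that $p'=\frac12m'(\eta)\eta'$. Identity (14) yields
$$\partial_aq\le e^{\kappa^2}\,\eta'(a)\,S(\eta(a),u).$$

For $\eta\ne0$ there are two cases. If $|u|\ge|\eta|/2$, then $S(\eta,u)\le2/|u|\le4/|\eta|$. Otherwise, $S(\eta,u)\le m'(\eta/2)\le2e^{-|\eta|/2}\le4/|\eta|$. So $S\le\min\{\frac12,4/|\eta|\}$.

By the Gaussian tail asymptotics, $|\eta(a)|\sim a^2$ and $\eta'(a)\sim2|a|$ as $|a|\to\infty$. Hence $\eta'S$ is bounded by an absolute constant.

*Unbiasedness.* For fixed $(\omega,z',\epsilon)$, the output $\tilde h$ is $C^1$ in $(b,W)$ on the set $\|W\|<\kappa$. The slope $\partial_aq$ is bounded, and $|q(a,\omega_j)|\le1+\tau|\Phi^{-1}(\omega_j)|$. So the derivative of $f(\tilde h)$ is locally bounded by a multiple of
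$$1+\|\epsilon\|+\sum_j|\Phi^{-1}(\omega_j)|,$$
which is integrable. We may therefore differentiate $\mathbb Ef(h)=\mathbb Ef(\tilde h)$ under the expectation.

*The depth-independent bound.* Let $W_1$ consist of the first $n$ rows of $W$, and $W_2$ of the remaining rows. Let $\Lambda$ be the diagonal matrix of the slopes $\partial_aq$ in (10). The Jacobian of $\tilde h$ in $(b_j)_{j\le n}$ is
$$W_2\sum_{s\ge0}(\Lambda W_1)^s\Lambda.$$
Let $J$ be the $L\times L$ matrix with ones strictly below the diagonal and zeros elsewhere. The norms of the blocks of $(\Lambda W_1)^s$ are bounded entrywise by $(\gamma\kappa/L)^sJ^s$. The row and column sums of $J^s$ are at most $\binom Ls$. Hence
$$\Big\|\sum_{s\ge0}(\Lambda W_1)^s\Big\|\le\sum_{s=0}^L\binom Ls\Big(\frac{\gamma\kappa}L\Big)^s\le e^{\gamma\kappa}.$$
Together with $\|W_2\|\le\kappa$ and $\|\Lambda\|\le\gamma$, this proves the bound. ∎
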